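# Conditional Coverage Estimation Is Necessary and Sufficient for Coverage-aware Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

High-quality prediction intervals (PIs) trade average width against marginal coverage, so they may cover some features very poorly. A natural remedy is to add a nonlinear penalty on conditional miscoverage. The resulting objective cannot be estimated in a distribution-free way from one response per feature. We determine when it can nevertheless be minimized. For a broad family of penalties, including the quadratic one, a type of model supports distribution-free learning *if and only if its outputs determine an optimal interval together with that interval's conditional coverage*. No finite list of quantiles and moments can replace the coverage output. Given this output, an explicit ensemble learns both the interval and its true conditional coverage, for every penalty whose slopes are bounded above and away from zero. Only one model in the class needs to be accurate, and the conditional distribution is otherwise arbitrary. The approximation factor is optimal up to a constant, and the rate up to a logarithm. We also give a consistent end-to-end loss for smooth penalties, prove that none exists for the hinge penalty, and derive a metric that bounds the conditional coverage error from above.

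## 1 Introduction

A prediction interval (PI) is called high-quality if it is narrow on average and attains a prescribed marginal coverage (Pearce et al., 2018; Rosenfeld et al., 2018). This criterion saves width by giving up coverage at difficult features. To expose the problem, the coverage assessment network, CaNet (Anonymous), attaches an output $\hat P(x)$ to the interval. This output estimates the conditional coverage $A(x)=\mathbb P[Y\in[L(x),U(x)]\mid X=x]$. The stated aim of that work is both to assess conditional coverage and to incorporate it into high-quality PIs. Incorporating it means solving a problem such as

$$\min_{L,U}\ \mathbb E\big[U(X)-L(X)+\phi(1-A(X))\big],\tag{1.1}$$

where the penalty $\phi$ charges disproportionately for features that are badly covered.

Two obstacles stand in the way. The first is that (1.1) is unobservable. A single coverage indicator gives unbiased estimates only of affine functions of $A(x)$. Calibration errors and classifier-based diagnostics (Braun et al., 2026a) can be computed, but they bound the conditional coverage error only from below.

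The second is that $A$ depends on the interval being trained. Plugging in an estimate of $A$ works if the coverage of every interval under consideration can be estimated (Zhou et al., 2026). For a rich class, this comes close to modeling the whole conditional distribution. The optimal interval and its coverage can be simple while the coverage of every other interval is very irregular.

We show that a coverage output overcomes both obstacles, and that for penalties such as the quadratic one nothing less does. A model that states its coverage also promises a value of the objective. If the promise is at least as good as the true optimum, the model cannot be understating its coverage. Its errors then all have the same sign, so an ordinary average measures them.

**Summary of Contributions**: (1) We characterize the model outputs from which (1.1) can be learned (Theorem 4.2 and Corollary 4.3). (2) We give an algorithm whose oracle inequality controls both (1.1) and the true conditional coverage error, with matching lower bounds (Theorems 4.1 and 4.4). (3) We show what loss minimization can and cannot achieve, and give an evaluation metric with two-sided guarantees (Theorems 4.5 and 4.6).

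## 2 Coverage-aware Criteria for High-Quality PIs

We observe $n$ i.i.d. copies of $(X,Y)\sim\pi$, with $Y\in\mathbb R$. Write $P_x$ for the law of $Y$ given $X=x$. Intervals are closed and bounded, and may be single points. We assume measurability wherever it is needed.

**Definition 2.1** (Criterion). *A penalty is a function $\phi:[0,1]\to\mathbb R$ such that, for constants $0<m\le M$,*

$$m(s'-s)\le\phi(s')-\phi(s)\le M(s'-s)\qquad(s\le s').$$

*Put $\kappa=M/m$. The cost of an interval $I$ under a law $P$, and the optimal cost, are*

$$J(I,P)=|I|+\phi(1-P(I)),\qquad J^*(P)=\min_I J(I,P).$$

The minimum exists by Lemma A.2. There are three main examples.

- The *linear* penalty $\lambda s$ gives the penalized high-quality criterion used to train CaNet's intervals.
- The *quadratic* penalty $\lambda s+\mu s^2$, with $\lambda,\mu>0$, also charges for the variance of the conditional coverage.
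- The *hinge* penalty $ms+(M-m)(s-\alpha)_+$ also charges for conditional coverage below $1-\alpha$.

We write $\langle u\rangle=\min\{1,u_+/M\}$. This function is nondecreasing and subadditive.

**Definition 2.2** (Reports and Their Error). *A report is a pair $c=(I,p)$ of an interval and a stated coverage $p\in[0,1]$. Its promise and its error under $P$ are*

$$v(c)=|I|+\phi(1-p),\qquad e(c,P)=\langle J(I,P)-J^*(P)\rangle+|P(I)-p|.$$

*The report is exact for $P$ if $e(c,P)=0$. A model $h=(L,U,\hat P)$ assigns a report to each feature. For a class $\mathcal H$ of models, put*

$$\mathrm{Err}(h)=\mathbb E\,e(h(X),P_X),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{Err}(h).$$

The second term of $\mathrm{Err}$ is the true conditional coverage error $\widetilde{CE}_1=\mathbb E|A(X)-\hat P(X)|$. The first is the excess in (1.1), truncated to avoid tail assumptions. If widths are at most $T$, the untruncated excess is at most $M+T$ times the truncated one.

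To ask whether the coverage output is needed, we allow models to output any summary of $P_x$. Let $\mathcal P$ be the set of laws with continuous, compactly supported densities.

**Definition 2.3** (Trainable Output Layer). *An output layer is a map $R$ from $\mathcal P$ to an arbitrary set. Consider a finite class of maps from $[0,1]$ to $R(\mathcal P)$, each with countable range. The class is well specified for $\pi$ if $P_x\in\mathcal P$ and some member equals $R(P_x)$ for almost every $x$. The layer $R$ is trainable if, for every such class, some algorithm returns intervals $\hat I_n(\cdot)$ with*

$$\sup_{\pi\text{ well specified}}\mathbb E\big\langle J(\hat I_n(X),P_X)-J^*(P_X)\big\rangle\longrightarrow0 .$$

This is a weak requirement. The algorithm may take unlimited time and leave the class. It is not asked to estimate coverage.

## 3 Methodology

**The Promise Ensemble.** Take $K$ models and a number $\Lambda>0$ with $\Lambda\ge\log K$. Set

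$$\gamma=\frac1{4\kappa},\qquad \eta=\frac23\sqrt{\frac{\Lambda}{\gamma(n+1)}} .$$

Start from uniform weights $\omega_j$. At a feature $x$, let model $j$ give the report $(I_j,p_j)$, with promise $v_j$. One round has three steps.

1. Select the $\gamma$-fraction of the weight with the lowest promises. Formally, let $\tau$ be the smallest number with $\sum_{v_j\le\tau}\omega_j\ge\gamma$. Put $\sigma_j=1$ if $v_j<\tau$ and $\sigma_j=0$ if $v_j>\tau$. Give ties the common value in $[0,1]$ that makes $\sum_j\omega_j\sigma_j=\gamma$.
2. Output report $j$ with probability $\omega_j\sigma_j/\gamma$.
3. Observe $y$ and put $k_j=\mathbf 1\{y\in I_j\}$. Multiply $\omega_j$ by $\exp(\eta G_j)$ and renormalize, where
$$G_j=\sigma_j\Big(k_j-p_j+\tfrac12\langle\tau-v_j\rangle\Big).\tag{3.1}$$

A selected model is thus rewarded for promising more and charged for covering less than it stated.

To obtain a predictor $\hat h$, draw $t$ uniformly from $\{1,\dots,n+1\}$, process the first $t-1$ observations, and freeze the weights. Fixing the random seed of step 2 makes $\hat h$ an ordinary function of $x$. Errors are measured after this seed is fixed.

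**Loss Function Design.** For smooth $\phi$ there is also a per-sample loss. With $k=\mathbf 1\{y\in I\}$ and $\beta>0$, define

$$S_\beta(I,p;y)=-\exp\big(-\beta v(I,p)\big)\,\big[1+\beta\phi'(1-p)(k-p)\big].\tag{3.2}$$

It uses only the three outputs that CaNet already has.

**Evaluation Metric.** Write $v_h$, $p_h$ and $k_h$ for the promise, stated coverage and coverage indicator of a model $h$ at $(X,Y)$. Define

$$\mathrm{Gap}(h)=\mathbb E[p_h-k_h],\qquad \mathrm{Ch}(h)=\sup_{g\in\mathcal H}\mathbb E\Big[\mathbf 1\{v_g<v_h\}\big(\langle v_h-v_g\rangle+k_g-p_g\big)\Big].$$

The first is the marginal calibration gap. The second, the *challenge score*, is large when a rival promises more on some region and delivers there on average. Both are built from means of bounded observable quantities. For $K$ rivals, Hoeffding's inequality estimates them from $n$ held-out points to accuracy $O(\sqrt{\log(2K)/n})$.

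## 4 Theoretical Analysis

We first show that a coverage output suffices, and then that it is necessary. The VC dimension of a function class means the largest size of a set shattered by its subgraphs. All proofs are in the appendices.

**Theorem 4.1** (Sufficiency). *Let the penalty $\phi$ and the distribution $\pi$ be arbitrary.*

*(a) If $|\mathcal H|=K\ge2$, the promise ensemble with $\Lambda=\log K$ satisfies*

$$\mathbb E\,\mathrm{Err}(\hat h)\le16\kappa\,\mathrm{OPT}+24\sqrt{\frac{\kappa\log K}{n+1}} .$$

*(b) Suppose that the classes of $L$, $U$ and $\hat P$ have VC dimension at most $V\ge1$, and that the endpoints lie in $[0,T]$. Then a version of the ensemble satisfies, for a universal constant $C$,*

$$\mathbb E\,\mathrm{Err}(\hat h)\le16\kappa\,\mathrm{OPT}+C\sqrt{\frac{\kappa V\log\big(n(2+T/M)\big)}{n}} .$$

Part (b) covers ReLU networks with clipped outputs. It needs no density, shape constraint or continuity of $x\mapsto P_x$. One model must be nearly optimal and nearly right about its own coverage. All the others may misstate their coverage arbitrarily.

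For necessity, put $\psi=1/\phi'$. At each endpoint of a nondegenerate optimal interval with miscoverage $s$, the density equals $\psi(s)$. Trainability depends on whether this equation survives mixing.

**Theorem 4.2** (Characterization). *Let $\phi$ be continuously differentiable and let $R$ be any output layer.*

*(a) Suppose that $\psi$ is strictly convex or strictly concave. Then $R$ is trainable if and only if there is a decoding map $D$ such that $D(R(P))$ is an exact report for every $P\in\mathcal P$.*

*(b) For arbitrary $\psi$, suppose that $R$ is trainable, $R(P_0)=R(P_1)$, and $P_0$ has a unique optimal interval $I$. Then $I$ is optimal for $P_1$, and $\psi$ is affine between $1-P_0(I)$ and $1-P_1(I)$.*

Part (a) applies to the quadratic penalty for every $\mu>0$, however small. Every architecture that can learn this criterion therefore contains a conditional coverage estimator. The triple $(L,U,\hat P)$ is the minimal trainable output.

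The next result identifies all the smooth penalties for which the usual outputs are enough.

**Corollary 4.3** (Quantiles and Moments Are No Substitute). *Let $\phi$ be twice continuously differentiable. Let $R(P)$ consist of an optimal interval for $P$ and a fixed finite list, possibly empty, of quantiles at levels in $(0,1)$ and moments of integer order. Then $R$ is trainable if and only if $\psi$ is affine. Equivalently, up to an additive constant, $\phi(s)=\lambda s$ or $\phi(s)=b^{-1}\log(a+bs)$.*

The ordinary high-quality criterion is thus exceptional. For every other smooth penalty outside the logarithmic family, failure already occurs with two constant models, one of which is exactly right.

**Theorem 4.4** (Lower Bounds). *Let $\kappa\ge1$, and let $\phi$ be the hinge penalty with $M=1$, $m=1/\kappa$ and $\alpha=0.3$.*

*(a) For $V\ge1$ and $n\ge2\kappa^3V$, there is a class as in Theorem 4.1(b), with $T=1$, on which every algorithm has $\mathbb E\,\mathrm{Err}\ge\frac1{100}\sqrt{\kappa V/n}$ for some $\pi$ with $\mathrm{OPT}=0$.*

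*(b) For $0<\varepsilon\le1/(10\kappa^2)$, there is such a class with $V=1$ on which, for every $n$, every algorithm has $\mathbb E\,\mathrm{Err}\ge\kappa\varepsilon/7$ for some $\pi$ with $\mathrm{OPT}\le\varepsilon$.*

Both powers of $\kappa$ in Theorem 4.1 are therefore optimal.

We next ask whether a single loss can do the job. Call a real-valued loss $S(c;y)$ *consistent* for $P$ if the minimizers of $\mathbb E_PS(c;Y)$ are precisely the exact reports.

**Theorem 4.5** (End-to-End Losses).

*(a) If $\phi$ is twice continuously differentiable and $\beta>\max\{0,\sup\phi''/(\phi')^2\}$, then $S_\beta$ is consistent for every law.*

*(b) For a hinge penalty with $m<M$ and $0<\alpha<1/2$, no loss is consistent for all finitely supported laws.*

The hinge criterion is thus learnable at the root-$n$ rate, although it has no consistent loss.

**Theorem 4.6** (Evaluation). *For every model $h$, inside or outside $\mathcal H$,*

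$$\widetilde{CE}_1(h)\le\mathrm{Gap}(h)+2\kappa\big(\mathrm{Ch}(h)+\mathrm{OPT}\big),$$

$$\mathrm{Err}(h)\le2\,\mathrm{Gap}(h)+4\kappa\big(\mathrm{Ch}(h)+\mathrm{OPT}\big).$$

*Conversely, $|\mathrm{Gap}(h)|\le\mathrm{Err}(h)$ and $\mathrm{Ch}(h)\le2\kappa\,\mathrm{Err}(h)$.*

When $\mathrm{OPT}=0$, the two observable quantities vanish exactly when the interval is optimal and its coverage estimator is correct almost everywhere. The term $\mathrm{OPT}$ itself is not observable, and it refers to a criterion fixed in advance. A correct coverage output is not enough without that commitment.

**Proposition 4.7.** *There is a class of two constant models with the following property. For every $n$ and every algorithm that states coverages in $[0.05,0.95]$, there is a distribution under which one of the two models is exact for some linear penalty, and yet $\mathbb E\,\widetilde{CE}_1(\hat h)\ge0.02$.*

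## 5 Related Work

**Prediction Intervals and Conditional Coverage.** The architecture $(L,U,\hat P)$ and the error $\widetilde{CE}_1$ come from CaNet (Anonymous). Its analysis bounds this error through an excess cross-entropy, which is small only if the class can represent the coverage of the interval that training returns. Zhou et al. (2026) select among conformal methods, assuming uniformly consistent coverage estimates for the candidates. Kiyani et al. (2024) and Bao et al. (2026) control coverage against a chosen class of weight functions. Braun et al. (2026b) target minimum-volume conditional regions directly, and Ohn (2026) develops a nonparametric minimax theory for highest-density sets. For a fixed interval, coverage estimation is regression, where Li et al. (2026) prove optimal proper $L^1$ oracle inequalities. To our knowledge, no earlier work learns (1.1) from a single accurate model or identifies the outputs needed to do so.

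**Elicitation and Impossibility.** Convex level sets are a classical necessary condition for consistent losses (Gneiting, 2011) and for calibration (Noarov & Roth, 2023). Brehmer & Gneiting (2021) show that the shortest interval at a fixed level is not elicitable. Theorem 4.2 uses the same kind of mixing, but constrains all algorithms and all auxiliary outputs. Hiding a mixture in a continuous feature is a standard device (Barber, 2020; Barber et al., 2021). Frongillo & Kash (2021) show that a minimizer of an expected loss is jointly elicitable with the minimal value, which covers linear $\phi$. The loss (3.2) applies the tangent construction of Savage (1971) after an exponential transformation. Schlag & van der Weele (2015) also discount coverage multiplicatively by width.

**Learning from Partial Models.** Acting on the most optimistic claim and testing its average residual is the principle of Jiang et al. (2017) and Oesterheld et al. (2023). Xie & Jiang (2021) circumvent an unobservable Bellman error by comparing candidates. Appel & Kosoy (2025) and Liu et al. (2025) give general regret bounds for hypotheses that specify only a set of distributions. We use the standard analysis of exponential weights (Cesa-Bianchi & Lugosi, 2006) and a transductive reduction in the manner of Kakade & Kalai (2005).

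## 6 Conclusion

A conditional coverage output was introduced as a diagnostic. We have shown that it is also what makes conditional coverage possible to optimize. It suffices for every penalty in Definition 2.1, and it is necessary whenever $1/\phi'$ is strictly convex or strictly concave.

The results are statistical and concern the penalized objective. For network classes the ensemble is not computationally efficient, and we have not studied gradient descent on (3.2).

## References

Anonymous. Conditional coverage estimation for high-quality prediction intervals. Manuscript under double-blind review.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

Y. Bao, C. Zhang, Z. Wang, H. Ren, and C. Zou. Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374, 2026.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

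R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

S. Braun, D. Holzmüller, M. I. Jordan, and F. Bach. Conditional coverage diagnostics for conformal prediction. *ICML*, 2026a.

S. Braun, M. I. Jordan, and F. Bach. Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210, 2026b.

J. R. Brehmer and T. Gneiting. Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 2021.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

T. Gneiting. Making and evaluating point forecasts. *JASA*, 2011.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

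S. Kakade and A. T. Kalai. From batch to transductive online learning. *NeurIPS*, 2005.

S. Kiyani, G. Pappas, and H. Hassani. Length optimization in conformal prediction. *NeurIPS*, 2024.

Y. Li, H. Han, and K.-S. Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

G. Noarov and A. Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

C. Oesterheld, A. Demski, and V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

T. Pearce, M. Zaki, A. Brintrup, and A. Neely. High-quality prediction intervals for deep learning: A distribution-free, ensembled approach. *ICML*, 2018.

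N. Rosenfeld, Y. Mansour, and E. Yom-Tov. Discriminative learning of prediction intervals. *AISTATS*, 2018.

L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.

K. H. Schlag and J. J. van der Weele. A method to elicit beliefs as most likely intervals. *Judgment and Decision Making*, 2015.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

Z. Zhou, X. Zhang, C. Tao, and Y. Yang. Conformal prediction assessment: A framework for conditional coverage evaluation and selection. arXiv:2603.27189, 2026.

---

Appendix A contains three lemmas. Appendix B proves the upper bounds, Appendix C the characterization, Appendix D the lower bounds, and Appendix E the results on losses.

## A Basic Properties of Reports

For a report $c=(I,p)$ and a law $P$, write $b^-=(p-P(I))_+$ for the shortfall and $b^+=(P(I)-p)_+$ for the surplus. We suppress the arguments $c$ and $P$. Definition 2.1 gives

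$$mb^--Mb^+\le J-v\le Mb^--mb^+ .\tag{A.1}$$

**Lemma A.1.** *Every report satisfies*

$$\langle v-J^*\rangle+b^-\le e.\tag{A.2}$$

*If $\tau\ge v$ and $z=\langle\tau-J^*\rangle$, then*

$$b^+\le\kappa z,\qquad\langle J-J^*\rangle\le z+b^-,\qquad\langle\tau-v\rangle\le z+b^-.\tag{A.3}$$

*Proof.* By (A.1), $v-J^*\le J-J^*+Mb^+$. Subadditivity of $\langle\cdot\rangle$ gives (A.2).

If $b^+>0$, then $mb^+\le v-J\le\tau-J^*$. Together with $b^+\le1\le\kappa$, this gives $b^+\le\kappa z$.

Finally, $J^*\le J\le v+Mb^-$ and $v\le\tau$. Hence both $J-J^*$ and $\tau-v$ are at most $\tau-J^*+Mb^-$. Apply subadditivity again. □

**Lemma A.2.** *If one sequence of intervals is minimizing for each of $J(\cdot,P_1),\dots,J(\cdot,P_k)$, then some interval is optimal for all of $P_1,\dots,P_k$.*

*Proof.* The widths are bounded. Suppose that a subsequence of the endpoints converges. The probability of a closed interval is upper semicontinuous in its endpoints, so the cost is lower semicontinuous. The limit is therefore optimal for every $P_i$.

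Otherwise the intervals escape to infinity, and every infimum is at least $\phi(1)$. A single point costs at most $\phi(1)$, so it is optimal for every $P_i$. □

**Lemma A.3** (Hidden Mixtures). *Let $X$ be uniform on $[0,1]$, which is divided into finitely many equal cells. Give each cell a finitely supported distribution over laws. In the* ideal experiment*, each training response is drawn from the mean law of its cell, and the law at the test feature is a fresh draw from its cell's distribution.*

*Consider all $\pi$ for which each $P_x$ lies in the support assigned to its cell. For any algorithm and any bounded error, the supremum of the expected error over these $\pi$ is at least the expected error in the ideal experiment.*

*Proof.* Refine the cells into $N$ equal pieces, and draw one law independently for each piece. This defines a random $\pi$ of the stated form. Given features that lie in $n+1$ distinct pieces, the experiment coincides with the ideal one. The remaining event has probability at most $(n+1)^2/N$. Let $N\to\infty$. □

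## B Mathematical Developments for Theorems 4.1 and 4.6

Put $d(c,P)=\frac12\langle v-J^*\rangle+b^-$. By (A.2), $d\le e$.

**Lemma B.1.** *Fix any features $x_1,\dots,x_{n+1}$, with independent responses $Y_t\sim P_{x_t}$. Let $\hat c_t$ be the report output in round $t$. Then, for every model $h_o$ in the ensemble,*

$$\frac1{n+1}\sum_t\mathbb E\,e(\hat c_t,P_{x_t})\le\frac{16\kappa}{n+1}\sum_td(h_o(x_t),P_{x_t})+24\sqrt{\frac{\kappa\Lambda}{n+1}} .$$

*Proof.* Since $e\le2$, we may assume $4\kappa\Lambda\le n+1$. Then $\eta\le2/3$.

Fix a round and condition on the past. Put $z=\langle\tau-J^*\rangle$, and let $\bar G_j$ be the conditional mean of $G_j$.

If $\sigma_j>0$, then $v_j\le\tau$, so (A.3) applies. It gives $e_j\le(\kappa+1)z+2b_j^-$ and

$$b_j^+-b_j^-+\tfrac12\langle\tau-v_j\rangle\le(\kappa+\tfrac12)z-\tfrac12b_j^-\le\tfrac{5\kappa+3}4z-\tfrac14e_j\le2\kappa z-\tfrac14e_j .$$

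Let $\bar e=\sum_j\omega_j\sigma_je_j/\gamma$ be the conditional expected error of the output. Since $2\kappa\gamma=1/2$,

$$\sum_j\omega_j\bar G_j\le\frac z2-\frac\gamma4\bar e .$$

For the comparison model, $\sigma_o=1$ whenever $v_o<\tau$. Hence

$$\sigma_o\langle\tau-v_o\rangle=\langle\tau-v_o\rangle\ge z-\langle v_o-J^*\rangle ,$$

and so $\bar G_o\ge z/2-d_o$. The unobservable quantity $z$ now cancels:

$$\bar G_o-\sum_j\omega_j\bar G_j\ge\frac\gamma4\bar e-d_o .\tag{B.1}$$

We have $|G_j|\le\frac32\sigma_j$. Thus $\eta G_j\le1$ and $\sum_j\omega_jG_j^2\le\frac94\gamma$. Bound the total unnormalized weight from below by that of model $o$, and from above using $\exp(u)\le1+u+u^2$ for $u\le1$. This gives

$$\sum_t\Big(G_{o,t}-\sum_j\omega_{j,t}G_{j,t}\Big)\le\frac\Lambda\eta+\frac94\eta\gamma(n+1)=3\sqrt{\gamma\Lambda(n+1)} .$$

Take expectations, insert (B.1), and multiply by $4/(\gamma(n+1))$. □

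*Proof of Theorem 4.1(a).* Apply Lemma B.1 conditionally on $n+1$ i.i.d. features, and then average over them. The left side becomes $\mathbb E\,\mathrm{Err}(\hat h)$. On the right side, use $d\le e$. □

*Proof of Theorem 4.1(b).* Round each model as follows.

- Replace $L$ by the largest multiple of $M/n$ strictly below it.
- Replace $U$ by the smallest multiple of $M/n$ that is at least $U$.
- Replace $\hat P$ by the largest multiple of $1/n$ strictly below it, leaving the value $0$ unchanged.

The shortfall does not increase, and the promise increases by at most $3M/n$. Thus $d$ increases by at most $3/(2n)$.

Each rounded output $f(x)$ is determined by the indicators $\mathbf 1\{u<f(x)\}$ at no more than $(n+1)(1+T/M)$ grid points $u$. By Sauer's lemma, a class of VC dimension $V$ produces at most $(N+1)^V$ patterns on $N$ points. The rounded class therefore has at most $\exp(\Lambda)$ restrictions to any $n+1$ features, where

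$$\Lambda=3V\log\big(2(n+1)^2(1+T/M)\big).$$

To predict at $x$, run the ensemble on the distinct restrictions to $\{X_1,\dots,X_n,x\}$. This collection does not depend on the order of the features. Insert the test pair at the random position $t$ in the sample. By exchangeability, $\mathbb E\,\mathrm{Err}(\hat h)$ equals the expected average error over the rounds of a run on $n+1$ i.i.d. pairs.

Given the features, the collection is fixed and the responses are independent. Lemma B.1 therefore gives

$$\mathbb E\,\mathrm{Err}(\hat h)\le16\kappa\,\mathrm{OPT}+\frac{24\kappa}n+24\sqrt{\frac{\kappa\Lambda}{n+1}} .$$

If $\kappa\le n$, then $\kappa/n\le\sqrt{\kappa/n}$ and the claim follows. If $\kappa>n$, it follows from $\mathrm{Err}\le2$. □

*Proof of Theorem 4.6.* Put $z=\langle v_h-J^*\rangle$, and note that $\mathrm{Gap}=\mathbb Eb_h^--\mathbb Eb_h^+$. Apply (A.3) to $h$ with $\tau=v_h$:

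$$\widetilde{CE}_1=\mathrm{Gap}+2\mathbb Eb_h^+\le\mathrm{Gap}+2\kappa\mathbb Ez,$$

$$\mathrm{Err}\le\mathbb Ez+2\,\mathrm{Gap}+3\mathbb Eb_h^+\le2\,\mathrm{Gap}+4\kappa\mathbb Ez .$$

For a rival $g$, the conditional mean of the integrand in $\mathrm{Ch}$ is at least $z-\langle v_g-J^*\rangle-b_g^-$. By (A.2) this is at least $z-e_g$. Hence $\mathbb Ez\le\mathrm{Ch}+\mathrm{OPT}$, which proves both upper bounds.

Applying (A.3) to $g$ on $\{v_g<v_h\}$ bounds the same conditional mean by $(1+\kappa)z\le2\kappa e_h$. Finally, $|\mathrm{Gap}|\le\widetilde{CE}_1\le\mathrm{Err}$. □

## C Mathematical Developments for Theorem 4.2 and Corollary 4.3

Let $P\in\mathcal P$ have density $f$, and let $[L,U]$ be optimal with $L<U$. Differentiating the cost in each endpoint gives

$$f(L)=f(U)=\psi\big(1-P([L,U])\big).\tag{C.1}$$

**Lemma C.1.** *Let $R$ be trainable and $R(P_1)=\dots=R(P_k)$. Let $t_1,\dots,t_k>0$ sum to one. Then some interval $I$ is optimal for every $P_i$, and the miscoverages $s_i=1-P_i(I)$ satisfy*

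$$\psi\Big(\sum_it_is_i\Big)=\sum_it_i\psi(s_i).\tag{C.2}$$

*Proof.* Let $Q=\sum_it_iP_i\in\mathcal P$. Consider the class of the two constant maps $R(P_1)$ and $R(Q)$. It is well specified when $P_x\equiv Q$. It is also well specified whenever every $P_x$ is one of the $P_i$.

In the second case, apply Lemma A.3 with mixing weights $t_i$. In the ideal experiment, the output interval has the same law as when $P_x\equiv Q$, and it is independent of the test law. For every $n$, twice the worst-case risk is therefore at least

$$\inf_I\Big\{\langle J(I,Q)-J^*(Q)\rangle+\sum_it_i\langle J(I,P_i)-J^*(P_i)\rangle\Big\}.$$

Trainability forces this infimum to vanish. By Lemma A.2, one interval $I$ is optimal for $Q$ and for every $P_i$.

If $I$ is a point, then every $s_i=1$ and (C.2) holds. Otherwise apply (C.1) to all $k+1$ laws. The density and the miscoverage of $Q$ are the weighted averages of those of the $P_i$, which gives (C.2). □

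*Proof of Theorem 4.2.* For (b), apply Lemma C.1 with weights $(1-t,t)$ for every $t\in(0,1)$. The interval is always $I$, so (C.2) says that $\psi$ is affine between the two miscoverages.

For (a), suppose first that a decoding map exists. Decoding a well-specified class gives a class of models with $\mathrm{OPT}=0$. Theorem 4.1 then shows that $R$ is trainable.

Conversely, let $R$ be trainable and fix one of its fibers. By strict convexity or concavity, (C.2) forces all the $s_i$ to be equal. Hence any finitely many laws in the fiber share an exact report.

If $J^*(P)=\phi(1)$ throughout the fiber, then $(\{0\},0)$ is exact for all its laws. Otherwise some $P$ in the fiber has $J^*(P)<\phi(1)$. Its optimal intervals meet its compact support and have width at most $M$, so its exact reports form a bounded set. The exact reports of each law in $\mathcal P$ form a closed set, because $e(\cdot,P)$ is continuous. By the finite intersection property, one report is exact for the whole fiber. Let $D$ return that report. □

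*Proof of Corollary 4.3.* **Sufficiency.** Let $\psi(s)=a+bs$. If $b=0$, the loss $|I|+(1-k)/a$ has conditional mean $J$, up to a constant. If $b\ne0$, the loss $b^{-1}\exp(b|I|)\psi(1-k)$ has conditional mean equal to a positive multiple of $b^{-1}\exp(bJ)$.

Every interval in the range of $R$ has width at most $M$. So each loss is bounded, and its conditional mean increases with $J$ at a rate bounded away from zero. Empirical risk minimization over the finite class proves trainability.

**Necessity.** We construct laws with the same output but different coverages.

*Step 1: a family of densities.* Fix $s_0\in(0,1)$ such that $1-s_0$ is not a listed quantile level. For a small $w>0$ and $s$ near $s_0$, put

$$\ell_s=\frac{1-s-2w\psi(s)}{w^2},\qquad f_s(y)=\big(\psi(s)+\ell_s(w-|y|)\big)_++\Big(s-\frac{\psi(s)^2}{\ell_s}\Big)\zeta(y).$$

Here $\zeta<1/M$ is a continuous density that is positive exactly on a bounded open interval to the right of the tent. Since $\ell_s\to\infty$ as $w\to0$, the function $f_s$ is a density. It gives mass $1-s$ to $[-w,w]$.

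*Step 2: matching the quantiles and moments.* The region where the tent has height at most $1/m$ carries tent mass $O(w^2)$. For small $w$, we can therefore choose closed intervals $B_1\subset\{f_{s_0}>1/m\}\subset(-w,w)$ and $B_2\subset\{\zeta>0\}$ whose interiors are nonempty and contain all the listed quantiles $y_i$ of $f_{s_0}$.

The functions $\mathbf 1_{B_1}$, $\mathbf 1_{B_2}$, $\mathbf 1\{y\le y_i\}$ and the listed powers $y^j$, $j\ge1$, are linearly independent on $B_1\cup B_2$. Indeed, the jumps eliminate the quantile indicators, and a polynomial without constant term that is constant on $B_1$ must vanish. Continuous functions supported inside $B_1\cup B_2$ can therefore have any prescribed integrals against these functions.

Using a linear right inverse, we obtain corrections that tend uniformly to zero as $s\to s_0$, have zero mass on each of $B_1$ and $B_2$, and give $f_s$ the listed quantiles and moments of $f_{s_0}$. For $s$ near $s_0$, the corrected density exceeds $1/m$ on $B_1$ and lies in $(0,1/M)$ on $B_2$. It takes values in $[1/M,1/m]$ only on the two unmodified sides of the tent.

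*Step 3: the optimal interval.* A point costs $\phi(1)>2w+\phi(s)$, so it is not optimal. By (C.1), an optimal interval with miscoverage $s'$ has density $\psi(s')\in[1/M,1/m]$ at both endpoints. It is therefore $[-u,u]$ for some $u$, and

$$\ell_s|u-w|=|\psi(s')-\psi(s)|\le\|\psi'\|_\infty\cdot\frac{2|u-w|}{m}.$$

For small $w$ this forces $u=w$.

All the corrected laws thus have the unique optimal interval $[-w,w]$ and the same value of $R$, while their miscoverage $s$ varies. By Theorem 4.2(b), $\psi$ is affine near $s_0$. This holds for all but finitely many $s_0$, and $\psi'$ is continuous. Hence $\psi$ is affine. □

## D Mathematical Developments for Theorem 4.4 and Proposition 4.7

*Proof of Theorem 4.4.* **The laws.** Put $v_0=\phi(0.4)\le0.4$ and $\Delta=\phi(0.4)-\phi(0.2)$. Let $t>0$ satisfy $\kappa t\le0.05$. Consider the laws on the atoms $(0,\Delta,1)$ with masses

$$B=(0.6-t,\ 0.2+t,\ 0.2),\qquad Q_\pm=(0.6+t,\ 0.2-t\pm\kappa t,\ 0.2\mp\kappa t).$$

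An interval that misses $0$ costs at least $v_0+0.15$. An interval that contains all three atoms costs at least $1$. The two remaining contenders have these costs:

| | $\{0\}$ | $[0,\Delta]$ |
|---|---|---|
| $B$ | $v_0+t$ | $v_0$ |
| $Q_\pm$ | $v_0-t$ | $v_0\mp t$ |

So $([0,\Delta],0.8)$ is exact for $B$, and $(\{0\},0.6+t)$ is exact for both $Q_\pm$.

Call an interval *long* if the atoms it contains are exactly $0$ and $\Delta$. A report that is not long has error at least $t$ under $B$. A long interval has coverage $0.8\pm\kappa t$ under $Q_\pm$. Its error, averaged over the sign, is at least $\kappa t$ whatever coverage is stated.

**The class.** Divide $[0,1]$ into $V$ equal blocks, each consisting of $N=\lceil\kappa\rceil+1$ equal cells. Note that $2\le N\le3\kappa$. A model marks one cell in each block. It gives the exact report for $Q_\pm$ on marked cells, and the exact report for $B$ elsewhere. A shattered set has at most one point over each block, so the VC dimensions are at most $V$.

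Mark the cells independently and uniformly at random. Assign the equal mixture over $Q_+$ and $Q_-$ to marked cells, and $B$ to all others. Then $\mathrm{OPT}=0$, and by Lemma A.3 it suffices to study the ideal experiment.

**Part (a).** Take $t=\frac1{15}\sqrt{\kappa V/n}$. The assumption on $n$ gives $\kappa t\le0.05$.

Fix a block and the marks in all other blocks. Compare with the reference experiment in which this block has no mark. The mean $\bar Q$ of $Q_\pm$ satisfies $\mathrm{KL}(\bar Q\|B)\le\chi^2(\bar Q\|B)\le28t^2$. The two sample laws therefore have divergence at most $28nt^2/(VN)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $u$ be the reference probability of a long output, given that the test feature lies in this block. Averaged over the mark, the error on the block is at least

$$\frac{N-1}N\,t\,\Big(1-u-\frac14\Big)_++\frac\kappa N\,t\,\Big(u-\frac14\Big)_+\ge\frac t6=\frac1{90}\sqrt{\frac{\kappa V}n}.\tag{D.1}$$

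Averaging over the blocks proves (a).

**Part (b).** Take $V=1$ and $t=\kappa\varepsilon/2$. Replace $Q_\pm$ by $(0.6-t,\ 0.2+t\pm\kappa t,\ 0.2\mp\kappa t)$, and let each model report $(\{0\},0.6-t)$ on its marked cell. This report states its coverage correctly and has excess cost at most $2t$. Thus $\mathrm{OPT}\le2t/N\le\varepsilon$.

Now $\bar Q=B$, so the total variation distance is zero for every $n$. The calculation (D.1), without the terms $1/4$, gives error at least $t/3=\kappa\varepsilon/6$. □

*Proof of Proposition 4.7.* Use the atoms $(0,1,3)$.

- The report $(\{0\},0.6)$ is exact for $\phi(s)=s$ under both laws $(0.6,\ 0.25\pm0.05,\ 0.15\mp0.05)$.
- The report $([0,1],0.85)$ is exact for $\phi(s)=10s$ under both laws $(0.6\pm0.05,\ 0.25\mp0.05,\ 0.15)$.

The two pairs have the same mean, so their ideal experiments produce the same data. The mass of any nonempty proper subset of the atoms fluctuates by $\pm0.05$ in at least one pair. An interval containing no atom or all atoms has coverage error at least $0.05$, by the restriction on stated coverages. The two expected errors therefore sum to at least $0.05$. Apply Lemma A.3. □

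## E Mathematical Developments for Theorem 4.5

*Proof of (a).* Put $G(p)=\exp(-\beta\phi(1-p))$. Then $G''=\beta\big(\beta(\phi')^2-\phi''\big)G>0$, with the derivatives of $\phi$ evaluated at $1-p$. Writing $A=P(I)$,

$$\mathbb E_PS_\beta=-\exp(-\beta|I|)\big[G(p)+G'(p)(A-p)\big]\ge-\exp(-\beta J(I,P))\ge-\exp(-\beta J^*(P)).$$

The first inequality is an equality exactly when $p=A$. The second is an equality exactly when $I$ is optimal. □

*Proof of (b).* Suppose that $S$ is consistent for all finitely supported laws. We show that the kink of $\phi$ would force a monotone function to be discontinuous everywhere.

*Step 1: a continuity point.* For $a\in(\alpha,1/2)$, let $c_a=(\{0\},1-a)$ and $W(a)=S(c_a;2M)-S(c_a;0)$. The report $c_a$ is exact for $(1-a)\delta_0+a\delta_{2M}$. Adding the optimality inequalities for $a$ and $a'$ gives $(a-a')(W(a)-W(a'))\le0$. So $W$ is monotone. Choose a continuity point $a_0$.

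*Step 2: three-atom laws.* Put $\Delta=\phi(a_0)-\phi(\alpha)$ and $c'_b=([0,\Delta],1-b)$. Consider

$$Q(s,t)=(1-s)\delta_0+(s-t)\delta_\Delta+t\delta_{2M},\qquad0\le t\le s<1/2 .$$

The only contenders are $\{0\}$, with cost $\phi(s)$, and $[0,\Delta]$, with cost $\Delta+\phi(t)$. For $s$ near $a_0$, they tie at $t=\theta(s):=\phi^{-1}(\phi(s)-\Delta)$. We have $\theta(a_0)=\alpha$. The slope of $\theta$ is $\kappa$ to the left of $a_0$ and $1$ to the right.

Expected losses are affine in $(s,t)$. Write those of $c_a$ and $c'_b$ as

$$F(a)+f(a)(s-a)+u(a)t\qquad\text{and}\qquad G(b)+g(b)(t-b)+\tilde u(b)s ,$$

where $f+u=W$.

*Step 3: removing the cross terms.* Let $a,a'$ be near $a_0$, and let $t,t'$ range over a fixed nondegenerate closed subinterval of $(\alpha,a_0)$. Then $c_a$ is exact for $Q(a,t)$, and $c_{a'}$ is exact for $Q(a',t')$. Adding the two optimality inequalities gives

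$$(u(a)-u(a'))(t-t')\le(f(a')-f(a))(a-a').$$

Taking $t=t'$ shows that $f$ is monotone. Varying $t-t'$ then gives $|u(a)-u(a')|\le C|f(a)-f(a')|\,|a-a'|$ for a constant $C$. Summing over finer and finer partitions shows that $u$ is constant near $a_0$. The same argument, with $s,s'$ in a closed subinterval of $(a_0,1/2)$, shows that $\tilde u$ is constant near $\alpha$.

Subtract from $S$ a function of $y$ alone whose mean is $ut+\tilde us$. This preserves consistency. We may thus assume that $u=\tilde u=0$ and that $f$ is continuous at $a_0$.

*Step 4: the contradiction.* Optimality now gives, for $a$ near $a_0$ and $b$ near $\alpha$,

$$f(a)(a-a_0)\le F(a)-F(a_0),\qquad G(b)-G(\alpha)\le g(\alpha)(b-\alpha).$$

Both $c_a$ and $c'_{\theta(a)}$ are exact for $Q(a,\theta(a))$, so $F(a)=G(\theta(a))$. Hence

$$f(a)(a-a_0)\le g(\alpha)\big(\theta(a)-\alpha\big).$$

Letting $a\downarrow a_0$ gives $f(a_0)\le g(\alpha)$. Letting $a\uparrow a_0$ gives $f(a_0)\ge\kappa g(\alpha)$. Since $\kappa>1$, it follows that $g(\alpha)\le0$.

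However, for $t$ slightly above $\alpha$, the report $c_{a_0}$ is exact for $Q(a_0,t)$ and $c'_\alpha$ is not. Consistency requires $G(\alpha)+g(\alpha)(t-\alpha)>F(a_0)=G(\alpha)$. Thus $g(\alpha)>0$, a contradiction. □
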